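\documentclass[10pt, oneside]{article}
\usepackage[hmargin=3cm, vmargin=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{indentfirst}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Long-Term Stability for\\
Statistical Arbitrage with Co-Integrated Stocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short, self-contained proof of the stability theorem of Li and Papanicolaou for a power-utility investor who trades stocks co-integrated with untraded factors. The assumptions are a negative utility exponent, positive mean-reversion speeds, and non-singular covariance matrices for the stocks and for the factors. The Hamilton-Jacobi-Bellman (HJB) equation then has an exponential-quadratic solution for every horizon, its quadratic and linear coefficients converge, and the certainty equivalent has a long-term growth rate. The proof rests on a factorisation, a trace bound and one Lyapunov inequality, and it quotes no theorem of control theory. It treats unconstrained and market-neutral portfolios together, needs no rank condition, and yields exponential convergence. One clause of the original statement, the positivity of certain eigenvalues, is proved for their real parts; an example shows that the eigenvalues need not be real.

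\medskip
\noindent\textbf{Keywords:} co-integration, market neutrality, matrix Riccati equation, long-term growth rate.

\smallskip
\noindent\textbf{AMS Subject Codes:} 34D05, 91G10, 93E20.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A statistical arbitrageur removes the effect of common factors from the cumulative return of each stock, and bets that what is left, the spread, will return to its mean. Such bets are repeated over many years. It is therefore important to know whether the optimal strategy of a model settles down as the horizon grows, and whether the investor's welfare then increases at a steady rate.

\citet{LP}, abbreviated LP below, study these questions for the model of \citet{AL}, with untraded factors and utility $w^\gamma/\gamma$. They write the value function at time $t$, wealth $w$ and spread vector $z$ as
\begin{equation}\label{eq:LPansatz}
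u(t,w,z)=\frac{w^\gamma}{\gamma}\exp\bigl(a(t)+b(t)^\top z+z^\top C(t)z\bigr)\,,
\end{equation}
where $C$, $b$ and $a$ solve ordinary differential equations (ODEs) and vanish at the horizon $T$. Their main theorem is stated as a chain of results: Propositions 2.3--2.5 for the unconstrained portfolio and, under a rank condition, Propositions 2.8--2.9 and the subsequent remark for the market-neutral portfolio. For $\gamma<0$ its conclusions are the following.
\begin{enumerate}
\item[(i)] The matrix Riccati equation for $C$ has a unique solution on $(-\infty,T]$. This solution is negative semi-definite and bounded, and it converges as $t\to-\infty$.
\item[(ii)] For all sufficiently negative $t$, the eigenvalues of the coefficient matrix in the linear equation for $b$ lie in the open right half-plane, and $b(t)$ converges as $t\to-\infty$.
\item[(iii)] The ratio $a(t)/(T-t)$ converges, and its limit divided by $\gamma$ is the long-term growth rate of the certainty equivalent.
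\end{enumerate}
LP describe the eigenvalues in (ii) as positive. This has to be read as a statement about real parts, as Section \ref{sec:example} shows.

The contribution of this article is a proof of (i)--(iii) that takes about a page once the ODEs have been written down. We assume only that $\gamma<0$, that the mean-reversion speeds are positive, and that the stocks and the factors each have a non-singular covariance matrix. The portfolio may be confined to any linear subspace, so both problems of LP are covered at once.

Three observations make the proof short. First, when the spreads are centred at their means, the linear equation factorises. Its equilibrium is then explicit and does not depend on the Riccati solution, so subtracting it leaves a homogeneous equation. Second, the Riccati solution is monotone, and a weighted trace of the inequality expressing this is already a uniform bound. Third, the limit of the suitably normalised Riccati solution, plus a small multiple of the identity, is a strict Lyapunov matrix for the homogeneous equation. This last step is insensitive to the degeneracy that market neutrality creates.

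\subsection{Overview of Related Work}

The closest work is LP. They obtain (i) by checking stabilisability and observability, separately for each portfolio, and quoting a theorem of \citet{Wonham}. For (ii) they appeal to results of \citet{Wielandt} on fields of values, and for optimality to the verification argument of \citet{DL}. Long-horizon problems with general linear Gaussian factors are treated through Riccati theory in \citet{KN} and \citet{DL}, and general diffusion factors are the subject of \citet{GR}. Directly tradeable Ornstein-Uhlenbeck spreads are studied in \citet{BBM}.

The shortest other route that we know replaces observability by detectability and quotes the general convergence theorem for Riccati equations, see \citet{Kucera}. The usual proof of that theorem solves an auxiliary linear-quadratic control problem, bounds its cost by means of a stabilising feedback, and applies an eigenvector test to the limit. One must also verify the two hypotheses and analyse a linear equation with time-dependent forcing. None of these steps occurs below.

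Some of our devices are classical. Deducing monotonicity from the linear equation satisfied by the derivative of a Riccati solution is a standard technique, see \citet{PPGB} and, in discrete time, \citet{BGPK}. The exact expansion \eqref{eq:taylor} of a Riccati map underlies the iteration of \citet{Kleinman}, and differences of solutions of Riccati equations and inequalities appear as Lyapunov matrices in \citet{Willems}. Our verification is the usual duality argument, as in \citet{GR}. What we add for this model is the factorisation \eqref{eq:p}, the bound \eqref{eq:trace} and the choice of test matrix in \eqref{eq:lyap}.

\subsection{Structure of This Article}

Section \ref{subsec:model} recalls the model, and Section \ref{subsec:hjb} derives the ODEs and verifies optimality. Statements (i)--(iii) are proved in Section \ref{subsec:stability} and specialised to market neutrality in Section \ref{subsec:neutral}. Section \ref{sec:example} contains the example with non-real eigenvalues, and Section \ref{sec:conclusion} concludes.

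%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model, Optimisation and Stability}

This section sets up the control problem for an arbitrary subspace of permitted portfolios and then proves stability. For symmetric matrices, $X\preceq Y$ and $X\prec Y$ mean that $Y-X$ is positive semi-definite and positive definite, respectively.

\subsection{The Co-Integration Model}\label{subsec:model}

There are $d$ stocks $S$, $m$ factors $F$, and a bank account with interest rate $r$. With $B$ a standard Brownian motion in $\R^{d+m}$, the vectors of returns and spreads satisfy
\begin{gather*}
\frac{dF_t}{F_t}=\eta\,dt+\Psi_0\,dB_t\,,\qquad
\frac{dS_t}{S_t}=(r\mathbf 1+\mu-\delta Z_t)\,dt+\Psi_1\,dB_t\,,\\
dZ_t=\delta(\theta-Z_t)\,dt+\Psi\,dB_t\,.
\end{gather*}
All coefficients are constant, and
\[
\Sigma_0=\Psi_0\Psi_0^\top,\qquad \Sigma_1=\Psi_1\Psi_1^\top,\qquad
\beta=\Psi_1\Psi_0^\top\Sigma_0^{-1},\qquad \Psi=\Psi_1-\beta\Psi_0\,.
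\]
Throughout the article we assume that
\begin{equation}\label{eq:standing}
\Sigma_0\succ0\,,\qquad \Sigma_1\succ0\,,\qquad
\delta=\mathrm{diag}(\delta^1,\dots,\delta^d)\succ0\,,\qquad \gamma<0\,.
\end{equation}
The definition of $\beta$ gives $\Psi_0\Psi^\top=0$, and hence
\[
\Sigma:=\Psi\Psi^\top=\Psi_1\Psi^\top=\Sigma_1-\beta\Sigma_0\beta^\top .
\]
Thus the matrices $\Sigma_2=\Psi_1\Psi^\top$ and $\Sigma_3=\Psi\Psi^\top$ of LP both equal $\Sigma$. We allow $\Sigma$ to be singular.

Fix a linear subspace $V\subseteq\R^d$. The unconstrained problem has $V=\R^d$, and the market-neutral problem has $V=\ker\beta^\top$. Portfolio weights $\pi$ generate the wealth
\[
\frac{dW_s}{W_s}=\bigl(r+\pi_s^\top(\mu-\delta Z_s)\bigr)\,ds+\pi_s^\top\Psi_1\,dB_s\,.
\]
A progressively measurable $V$-valued process $\pi$ is admissible if $\int_t^T|\pi_sW_s|^2ds<\infty$ almost surely and $W$ stays in $(0,\infty)$, the domain of $U(w)=w^\gamma/\gamma$. The value function is the supremum of $\E[U(W_T)]$ over admissible $\pi$, starting from $W_t=w$ and $Z_t=z$.

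The subspace enters only through the matrix $M=E(E^\top\Sigma_1E)^{-1}E^\top$, where the columns of $E$ are a basis of $V$; we put $M=0$ if $V=\{0\}$. It satisfies $M\succeq0$ and $M\Sigma_1M=M$, and it is characterised by
\begin{equation}\label{eq:M}
Mx\in V\quad\text{and}\quad x-\Sigma_1Mx\in V^\perp\qquad\text{for all }x\in\R^d .
\end{equation}
In the unconstrained problem $M=\Sigma_1^{-1}$. Finally, set
\[
\kappa=\frac{-\gamma}{1-\gamma}\in(0,1)\,,\qquad \rho=\mu-\delta\theta\,,\qquad N=\Sigma-\kappa\Sigma M\Sigma\,.
\]

\begin{lemma}\label{lem:basic}
We have $\Sigma M\Sigma\preceq\Sigma$. Consequently $N\succeq0$, and $I-\kappa M\Sigma$ is invertible.
\end{lemma}

\begin{proof}
The matrix $\Pi=\Psi_1^\top M\Psi_1$ is symmetric and idempotent, so $\Sigma M\Sigma=\Psi\Pi\Psi^\top\preceq\Sigma$. Hence $N\succeq(1-\kappa)\Sigma\succeq0$. If $x=\kappa M\Sigma x$, then $Nx=0$, so $\Sigma x=0$, and therefore $x=0$.
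\end{proof}

\subsection{Hamilton-Jacobi-Bellman Equation}\label{subsec:hjb}

We use the time to maturity $\tau=T-t$ and the centred spread $y=z-\theta$, and a prime denotes $d/d\tau$. Write \eqref{eq:LPansatz} as
\begin{equation}\label{eq:ansatz}
u=\frac{w^\gamma}{\gamma}\,e^{f(\tau,y)}\,,\qquad
f(\tau,y)=h(\tau)+p(\tau)^\top y-\tfrac12\,y^\top K(\tau)y\,,
\end{equation}
with $K$ symmetric. The coefficients of LP are related to ours by the invertible linear substitution
\begin{equation}\label{eq:dictionary}
C=-\tfrac12K\,,\qquad b=p+K\theta\,,\qquad a=h-p^\top\theta-\tfrac12\theta^\top K\theta\,.
\end{equation}
Let $\mathcal L^\pi$ be the generator of $(W,Z)$ under the constant weights $\pi$.

\begin{proposition}\label{prop:odes}
The function \eqref{eq:ansatz} solves the HJB equation $u_t+\sup_{\pi\in V}\mathcal L^\pi u=0$ with $u|_{t=T}=U$ if and only if $K$, $p$ and $h$ vanish at $\tau=0$ and satisfy
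\begin{align}
K'&=\G(K):=\kappa(\delta+K\Sigma)M(\delta+\Sigma K)-\delta K-K\delta-K\Sigma K\,,\label{eq:K}\\
p'&=-(\delta+K\Sigma)\bigl[(I-\kappa M\Sigma)p-\kappa M\rho\bigr]\,,\label{eq:p}\\
h'&=\gamma r-\tfrac12\tr(\Sigma K)+\tfrac12p^\top\Sigma p-\tfrac\kappa2(\rho+\Sigma p)^\top M(\rho+\Sigma p)\,.\label{eq:h}
\end{align}
The supremum is attained at
\begin{equation}\label{eq:pistar}
\pi^*=\frac{M\xi}{1-\gamma}\,,\qquad\text{where}\quad
\xi=\rho-\delta y+\Sigma\nabla f=\rho+\Sigma p-(\delta+\Sigma K)y\,.
\end{equation}
\end{proposition}

\begin{proof}
Differentiation gives
\[
\frac{u_t+\mathcal L^\pi u}{u}
=-f_\tau-y^\top\delta\nabla f+\tfrac12\tr(\Sigma\nabla^2f)+\tfrac12\nabla f^\top\Sigma\nabla f
+\gamma\Bigl[r+\pi^\top\xi-\tfrac{1-\gamma}2\pi^\top\Sigma_1\pi\Bigr].
\]
Since $\gamma u>0$, the bracket is to be maximised over $V$. By \eqref{eq:M} the maximiser is $\pi^*$, and the last term then equals $\gamma r-\frac\kappa2\xi^\top M\xi$. The terms of degree two, one and zero in $y$ give \eqref{eq:K}, \eqref{eq:p} and \eqref{eq:h}.
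\end{proof}

The ODEs of LP express the vanishing of the same polynomial, expanded in $z$ instead of $y$. They are therefore equivalent to \eqref{eq:K}--\eqref{eq:h} under \eqref{eq:dictionary}.

The next proposition identifies $u$ with the value function; the analysis of the ODEs does not depend on it. It uses the piecewise Novikov criterion \citep[Corollary 3.5.14]{KS}: the stochastic exponential of $\int\sigma^\top dB$ is a martingale on $[t,T]$ if $\E\exp(\frac12\int_J|\sigma_s|^2ds)<\infty$ for every interval $J$ in some finite partition of $[t,T]$.

\begin{proposition}[Verification]\label{prop:verification}
Let $(K,p,h)$ solve \eqref{eq:K}--\eqref{eq:h} on $[0,T-t]$ with zero initial values. Then $u(t,w,z)$ is the value function, and the feedback \eqref{eq:pistar} is optimal.
\end{proposition}

\begin{proof}
The process $\pi^*$ is $V$-valued and continuous, so it is admissible. Let $W^*$ be its wealth and put $X_s=\gamma u(s,W^*_s,Z_s)>0$. By It\^o's formula and the HJB equation,
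\[
dX=X\sigma^\top dB\,,\qquad \sigma=\gamma\Psi_1^\top\pi^*+\Psi^\top\nabla f\,.
\]
Being affine in $Z_s$, the vector $\sigma_s$ is Gaussian, with mean and covariance bounded on $[t,T]$. Hence $\sup_s\E\exp(c|\sigma_s|^2)<\infty$ for some $c>0$. Jensen's inequality gives Novikov's condition on intervals of length at most $2c$, so $X$ is a martingale.

Let $\pi$ be admissible with wealth $W$, and put $D=W/W^*$. Then
\[
dD=D\,(\pi-\pi^*)^\top\bigl[(\mu-\delta Z-\Sigma_1\pi^*)\,ds+\Psi_1\,dB\bigr].
\]
The drift of $XD$ is thus $XD\,(\pi-\pi^*)^\top(\xi-\Sigma_1M\xi)$, which vanishes by \eqref{eq:M}. So $XD$ is a positive local martingale, and $\E[X_TD_T]\le X_t=\E[X_T]$. Concavity gives $U(D_T)\le1/\gamma+D_T-1$, whence
\[
\E[U(W_T)]=\E[X_TU(D_T)]\le X_t/\gamma=u(t,w,z)\,,
\]
with equality for $\pi=\pi^*$.
\end{proof}

\subsection{Stability Analysis}\label{subsec:stability}

For a symmetric matrix $X$ define
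\[
R_X=(\delta+X\Sigma)(I-\kappa M\Sigma)\,.
\]
Multiplying out \eqref{eq:K} shows that, for all symmetric $X$ and $Y$,
\begin{equation}\label{eq:taylor}
\G(X+Y)=\G(X)-R_XY-YR_X^\top-YNY\,.
\end{equation}
Along the solution we write $R(\tau)=R_{K(\tau)}$. This equals $\delta-\kappa\delta M\Sigma-2CN$, which is the coefficient matrix in the equation of LP for $db/dt$. Let $\Phi$ be the solution of
\[
\Phi'=-R\,\Phi\,,\qquad\Phi(0)=I\,.
\]
Through \eqref{eq:dictionary}, the next three propositions give (i), (ii) and (iii) in turn.

\begin{proposition}\label{prop:K}
Under \eqref{eq:standing}, the system \eqref{eq:K}--\eqref{eq:h} with zero initial values has a unique solution on $[0,\infty)$. The matrix $K(\tau)$ is positive semi-definite and non-decreasing, and
\begin{equation}\label{eq:trace}
\tr K(\tau)\le\tfrac12|\gamma|\tr(M\delta)\,.
\end{equation}
As $\tau\to\infty$ it converges to a matrix $\bar K\succeq0$ with $\G(\bar K)=0$.
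\end{proposition}

\begin{proof}
The map $\G$ is polynomial and preserves symmetry, so \eqref{eq:K} has a unique maximal solution, which is symmetric. By \eqref{eq:taylor} its derivative solves the linear equation $K''=-RK'-K'R^\top$, with $K'(0)=\kappa\delta M\delta$. Therefore
\begin{equation}\label{eq:Kprime}
K'=\kappa\,\Phi\,\delta M\delta\,\Phi^\top\succeq0\,,
\end{equation}
and so $K\succeq0$. Convexity of $x\mapsto x^\top Mx$, with weights $1-\kappa$ and $\kappa$, gives
\[
(\delta+K\Sigma)M(\delta+\Sigma K)\preceq\frac{\delta M\delta}{1-\kappa}+\frac{K\Sigma M\Sigma K}{\kappa}\,.
\]
Insert this in \eqref{eq:K}. Since $\Sigma M\Sigma\preceq\Sigma$ and $\kappa/(1-\kappa)=|\gamma|$, we obtain
\[
0\preceq K'\preceq|\gamma|\,\delta M\delta-\delta K-K\delta\,.
\]
Multiplying on both sides by $\delta^{-1/2}$ and taking the trace yields \eqref{eq:trace}. Thus $K$ is bounded and monotone, so it exists for all $\tau\ge0$ and has a limit $\bar K$. Then $K'$ tends to $\G(\bar K)$, which must vanish because $K$ is bounded. Given $K$, equation \eqref{eq:p} is linear and \eqref{eq:h} is an integration, so $p$ and $h$ are also unique and global.
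\end{proof}

By Lemma \ref{lem:basic} we may define the constant vector
\begin{equation}\label{eq:pbar}
\bar p=\kappa(I-\kappa M\Sigma)^{-1}M\rho\,.
\end{equation}

\begin{proposition}\label{prop:p}
Under \eqref{eq:standing}, there are $\nu>0$ and $\tau^*<\infty$ such that every eigenvalue of $R(\tau)$ has real part at least $\nu$ for $\tau\ge\tau^*$. Moreover,
\[
p(\tau)=\bar p+O(e^{-\nu\tau})\,,\qquad K(\tau)=\bar K+O(e^{-2\nu\tau})\,.
\]
In particular, $b(t)\to\bar p+\bar K\theta$ as $t\to-\infty$.
\end{proposition}

\begin{proof}
Choose $\varepsilon>0$ with $\varepsilon\Sigma\preceq\delta$, and let $H=\bar K+\varepsilon I\succ0$. Take $X=\bar K$ and $Y=-H$ in \eqref{eq:taylor}. As $\G(\bar K)=0$, $N\succeq0$ and $M\succeq0$,
\begin{equation}\label{eq:lyap}
R_{\bar K}H+HR_{\bar K}^\top=\G(-\varepsilon I)+HNH\succeq2\varepsilon\delta-\varepsilon^2\Sigma\succeq\varepsilon\delta\,.
\end{equation}
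Fix $\nu>0$ with $2\nu H\prec\varepsilon\delta$. Since $R(\tau)\to R_{\bar K}$, there is $\tau^*$ such that $RH+HR^\top\succeq2\nu H$ for all $\tau\ge\tau^*$. Testing this inequality on a complex eigenvector of $R^\top$ with eigenvalue $\lambda$ gives $\operatorname{Re}\lambda\ge\nu$. Also, every solution of $x'=-Rx$ satisfies, for $\tau\ge\tau^*$,
\[
(x^\top H^{-1}x)'=-x^\top H^{-1}(RH+HR^\top)H^{-1}x\le-2\nu\,x^\top H^{-1}x\,.
\]
Hence $\Phi(\tau)=O(e^{-\nu\tau})$. Equation \eqref{eq:p} reads $(p-\bar p)'=-R(p-\bar p)$, so $p=\bar p-\Phi\bar p$. The estimate for $K$ follows by integrating \eqref{eq:Kprime} over $[\tau,\infty)$.
\end{proof}

\begin{proposition}\label{prop:h}
Assume \eqref{eq:standing}, and let
\[
\Lambda=r+\frac{\tr(\Sigma\bar K)+\rho^\top\bar p}{2|\gamma|}\,.
\]
For fixed $w>0$ and $z\in\R^d$, as $T-t\to\infty$,
\[
a(t)=\gamma\Lambda\,(T-t)+O(1)\,,\qquad
\ln U^{-1}\bigl(u(t,w,z)\bigr)=\Lambda\,(T-t)+O(1)\,.
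\]
\end{proposition}

\begin{proof}
By \eqref{eq:pbar} we have $\kappa M(\rho+\Sigma\bar p)=\bar p$. So the right-hand side of \eqref{eq:h} at $(\bar K,\bar p)$ equals $\gamma r-\frac12\tr(\Sigma\bar K)-\frac12\rho^\top\bar p=\gamma\Lambda$. Proposition \ref{prop:p} gives $h'=\gamma\Lambda+O(e^{-\nu\tau})$, and hence $h=\gamma\Lambda\tau+O(1)$. Both $a-h$ and $f-h$ are bounded in $\tau$, and $U^{-1}(u)=we^{f/\gamma}$.
\end{proof}

\begin{remark}
The quadratic and constant coefficients of the Riccati equation in LP are $Q=2N$ and $P=-\frac\kappa2\delta M\delta$. Since $(1-\kappa)\Sigma\preceq N\preceq\Sigma$, the positive definiteness of $Q$ that they use holds exactly when $\Sigma\succ0$. Like stabilisability and observability, it serves there as a step towards (i)--(iii), and the proof above does not need it.
\end{remark}

\subsection{Market-Neutral Portfolios}\label{subsec:neutral}

No further analysis is needed for the constrained problem, because $V$ was arbitrary. It remains to identify $M$.

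\begin{proposition}
Assume \eqref{eq:standing} and let $V=\ker\beta^\top$. Then Propositions \ref{prop:odes}--\ref{prop:h} hold, with
\[
\bar p=|\gamma|M\rho\,,\qquad
\Lambda=r+\tfrac12\rho^\top M\rho+\frac{\tr(\Sigma\bar K)}{2|\gamma|}\,.
\]
If $\beta$ has rank $m$, as is needed to write down the constrained ODEs of LP, then $M$ is the matrix appearing in those equations:
\begin{equation}\label{eq:Mc}
M=\Sigma_1^{-1}-\Sigma_1^{-1}\beta(\beta^\top\Sigma_1^{-1}\beta)^{-1}\beta^\top\Sigma_1^{-1}.
\end{equation}
\end{proposition}

\begin{proof}
Since $\beta^\top M=0$, we have $M\Sigma M=M\Sigma_1M=M$. Thus $(I-\kappa M\Sigma)M=(1-\kappa)M$, which gives $\bar p$ and $\Lambda$. If $M_0$ is the right-hand side of \eqref{eq:Mc}, then $\beta^\top M_0=0$, and $x-\Sigma_1M_0x$ lies in the range of $\beta$, which is $V^\perp$. So $M_0=M$ by \eqref{eq:M}.
\end{proof}

\begin{remark}
Let $\Pi_\beta=\beta(\beta^\top\beta)^{-1}\beta^\top$. Proposition 2.8 of LP, in the version cited, assumes that $(I-\Pi_\beta)\delta$ has rank $d$. This matrix has rank $d-m$, so the condition as printed cannot hold for $m\ge1$. Their argument uses only that $(I-\Pi_\beta)\delta\beta$ is injective, which still excludes, for instance, equal mean-reversion speeds. Neither condition is required here.
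\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Numerical Example}\label{sec:example}

This section shows that the eigenvalues in Proposition \ref{prop:p} need not be real, for either portfolio. With $A=-(I-\kappa\Sigma M)\delta$ we have $\G(K)=\kappa\delta M\delta+A^\top K+KA-KNK$ and $R_K^\top=NK-A$. Hence $\G(\bar K)=0$ gives
\[
\mathcal H\begin{pmatrix}I\\ \bar K\end{pmatrix}=\begin{pmatrix}I\\ \bar K\end{pmatrix}R_{\bar K}^\top\,,
\qquad\text{where}\quad
\mathcal H=\begin{pmatrix}-A&N\\ \kappa\delta M\delta&A^\top\end{pmatrix}
\]
is the usual Hamiltonian matrix. Every eigenvalue of $R_{\bar K}$ is therefore an eigenvalue of $\mathcal H$.

Take $d=2$, $m=1$ and $\gamma=-3$, so that $\kappa=3/4$, and let
\[
\delta=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad
\beta=\begin{pmatrix}1\\1\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad \Sigma_0=s>0\,.
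\]
These values arise from $\Psi_0=(0,0,\sqrt s)$ and $\Psi_1=(\Sigma^{1/2},\sqrt s\,\beta)$. For the market-neutral portfolio,
\[
M=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad
\mathcal H=\frac18\begin{pmatrix}11&-6&5&7\\9&-2&7&13\\3&-6&-11&-9\\-6&12&6&2\end{pmatrix}.
\]
The characteristic polynomial of $\mathcal H$ is
\[
\lambda^4-\tfrac{13}8\lambda^2+1=(\lambda^2-1)^2+\tfrac38\lambda^2 ,
\]
which has no real root. So $R_{\bar K}$ has no real eigenvalue, and by continuity neither has $R(\tau)$ for large $\tau$. For the unconstrained portfolio, $M$ is replaced by
\[
\Sigma_1^{-1}=\frac1{1+2s}\begin{pmatrix}5+s&-2-s\\-2-s&1+s\end{pmatrix},
\]
which tends to the matrix $M$ above as $s\to\infty$. Since $\mathcal H$ depends continuously on $M$, the same conclusion holds for all sufficiently large $s$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}

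Under assumptions \eqref{eq:standing}, the long-term behaviour of the co-integration model is governed by one fundamental matrix, through the identities $K'=\kappa\Phi\delta M\delta\Phi^\top$ and $p=\bar p-\Phi\bar p$. The first identity and a trace bound make $K$ converge. The Lyapunov matrix $\bar K+\varepsilon I$ then makes $\Phi$ decay, which gives the limit of $p$ and the growth rate. The argument is the same for every subspace of permitted portfolios, so market neutrality requires neither a separate proof nor an additional hypothesis.

\end{document}
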